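# Counting and Listing the Near-Perfect Sparse Boolean Explanations of an AI Decision

Claude

*Autonomous unpublished manuscript*

**Abstract**
Jha, Sahai, Raman, Pinto and Francis explain the decisions of a black-box algorithm by learning a Boolean formula that depends on at most $k$ of $n$ atomic propositions. They leave open the inference of multiple valid explanations. We determine how many there can be when an explanation may err on a fraction $(1-\varepsilon)2^{-k}$ of uniformly random inputs, where $0<\varepsilon\le1$. This is exactly the range in which the number is bounded independently of $n$. With $j=\lfloor\log_2(1/\varepsilon)\rfloor$, the maximum is, up to absolute constant factors,
$$\binom{k+j}{j}\quad\text{if } j\le k/3,\qquad\qquad \frac{(4/3)^k}{\sqrt k\,\varepsilon^2}\quad\text{if } j>k/3 .$$
The list-decoding bound for Reed–Muller codes gives only $(2^k/\varepsilon)^{O(k)}$. We also find the exact maximum when $\varepsilon=2^{-j}$ with $j\ge1$ and $j/k$ small, and the sharp constant when $k$ is fixed and $\varepsilon\to0$. Finally, for a deterministic oracle and $n$ sufficiently large in terms of $k$ and $\varepsilon$, we show that $\Theta((k/\varepsilon+1/\varepsilon^2)\log n)$ queries are necessary and sufficient to list all these explanations while listing none with error above $(1-\varepsilon/2)2^{-k}$.

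**Keywords** Explainable AI · Sparse Boolean formulae · Juntas · List decoding · Membership queries · Lower bounds

## 1 Introduction

A user who is shown a short and accurate explanation of an automated decision is likely to regard it as the reason for that decision. An auditor needs to know whether other explanations, naming other causes, are just as short and just as accurate.

Jha et al. [12] model an explanation as a Boolean formula depending on at most $k$ of the $n$ propositions in a vocabulary. They give a query bound logarithmic in $n$ for decisions that are exactly of this form. Their definition of an explanation is more generous: it asks only for agreement with the decision with probability $\kappa$ under the uniform distribution. Several formulae may then qualify. Their paper closes with two open directions, non-deterministic systems and multiple valid explanations.

We study how far their guarantee extends when all valid explanations are wanted. At $\kappa=1-2^{-k}$ there can be more than $\binom nk$ explanations, so we write $\kappa=1-(1-\varepsilon)2^{-k}$ with $0<\varepsilon\le1$. The decision itself need not be sparse. Our contributions are as follows.

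- We determine the maximum number of explanations up to an absolute constant factor, for all $k$ and $\varepsilon$ (Theorem 1). The upper bound also covers non-deterministic systems.
- We show that the maximum is exactly $\binom{k+j}{j}+1$ when $\varepsilon=2^{-j}$ for an integer $1\le j\le ck$, where $c$ is a small absolute constant. For each fixed $k$ we find its leading constant as $\varepsilon\to0$ (Theorem 2).
- We show that listing the explanations, with a gap between $\varepsilon$ and $\varepsilon/2$, takes $\Theta((k/\varepsilon+1/\varepsilon^2)\log n)$ queries to a deterministic oracle once $n\ge n_0(k,\varepsilon)$ (Theorem 3). The coefficient of $\log n$ is thus linear in $k$, although the length of the list can carry an exponential factor.

Section 2 gives the extremal examples and Sect. 3 defines the problem. Section 4 develops the structure of competing explanations, which we count in Sect. 5 and list in Sect. 6. Section 7 discusses related work and Sect. 8 concludes.

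## 2 Motivating Example

Suppose that a planner takes a bridge exactly when $k+j$ road segments are all clear. Any $k$ of the segments give the explanation "these $k$ segments are clear", which errs with probability $(1-2^{-j})2^{-k}$. For $j\ge1$ the constant `false` does at least as well. So this decision has $\binom{k+j}{j}+1$ explanations for $\varepsilon=2^{-j}$.

Now let the planner require $k-1+t$ clear segments and a favourable vote of $m$ sensors, where $m$ is odd:
$$g=x_1\wedge\dots\wedge x_{k-1+t}\wedge \mathrm{Maj}(y_1,\dots,y_m). \tag{1}$$
Conjoin any $k-1$ segments with any one sensor. Each of these $m\binom{k-1+t}{t}$ formulae errs with probability $(1-2^{-t}\pi_m)2^{-k}$, where
$$\pi_m=2^{1-m}\binom{m-1}{(m-1)/2}$$
is the probability that a given sensor is pivotal. Standard estimates give $\pi_m\ge1/\sqrt{2m}$ and $\pi_m\sim\sqrt{2/(\pi m)}$.

At a fixed error, one more segment costs a factor of four in the number of sensors. This pays until $t$ is about $k/3$, which produces the base $4/3$. We will show that no decision beats (1) by more than a constant factor.

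## 3 Problem Definition

Inputs $x\in\{0,1\}^n$ are uniform unless stated otherwise, $k\ge1$, and $\log$ is to base two. We identify a formula with the function it computes. It is *$k$-sparse*, or a $k$-junta, if its *support*, the set of variables on which it depends, has size at most $k$. A *term on $S$* is a conjunction of one literal for each variable in $S$. We also view it as a vertex of $\{0,1\}^S$. We write
$$x^S=\prod_{v\in S}x_v,\qquad \chi_S=\prod_{v\in S}(2x_v-1),\qquad \hat u(S)=\mathbb E[u\chi_S].$$

An AI algorithm and an inquiry define an oracle $g:\{0,1\}^n\to[0,1]$, where $g(x)$ is the probability that the inquiry holds on input $x$. A deterministic system has a Boolean $g$.

**Definition 1** For $0<\varepsilon\le1$, let $\mathcal L_\varepsilon(g)$ be the set of $k$-sparse Boolean functions $f$ with $\mathbb E|f-g|\le(1-\varepsilon)2^{-k}$. Let $L(k,\varepsilon)$ be the supremum of $|\mathcal L_\varepsilon(g)|$ over all $n$ and $g$. Throughout, $\eta=\varepsilon2^{-k}$.

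These are the $k$-sparse necessary and sufficient explanations of [12, Definition 2] with confidence $1-(1-\varepsilon)2^{-k}$. The condition $\varepsilon>0$ cannot be dropped, since every term on $k$ variables is at distance $2^{-k}$ from $g=0$.

**Definition 2** $Q(n,k,\varepsilon)$ is the least worst-case number of queries of a randomized adaptive algorithm that, for every Boolean $g$, outputs with probability at least $2/3$ a set $\mathcal F$ satisfying $\mathcal L_\varepsilon(g)\subseteq\mathcal F\subseteq\mathcal L_{\varepsilon/2}(g)$.

If $f$ has support $S$, call an edge of $\{0,1\}^S$ *sensitive* when $f$ differs at its endpoints.

**Observation 1** *Let $f\in\mathcal L_\varepsilon(g)$ have support $S$, and put $e(a)=\mathbb E[\,|f-g|\mid x_S=a]$. Then $\sum_ae(a)\le1-\varepsilon$. Across a sensitive edge $\{a,a'\}$, the function $\mathbb E[g\mid x_S]$ changes by $1-e(a)-e(a')\ge\varepsilon$. Hence each $v\in S$ lies in a set $R\subseteq S$ with $|\hat g(R)|\ge\eta$.*

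The last claim holds because the change in direction $v$ is twice a signed sum of at most $2^{k-1}$ such coefficients.

## 4 Structure of Competing Explanations

### 4.1 A Common Centre

We first reduce from arbitrary formulae to conjunctions. Degree means degree over $\mathbb F_2$. Recall that distinct polynomials of degree at most $d$ differ on at least a $2^{-d}$ fraction of inputs.

**Lemma 1** *All but at most one member of $\mathcal L_\varepsilon(g)$ have degree $k$. There is a single Boolean function $h$ such that, for every member $f$ of degree $k$, $f\oplus h$ is a term on the support of $f$.*

*Proof* Any two members are at distance less than $2^{1-k}$, which gives the first claim. A member of degree $k$ has exactly $k$ variables and an odd number of ones in its truth table. Two such members with the same support would differ in at least two table entries, so their supports are distinct. We may assume that there are at least two members of degree $k$.

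*Pairs.* Take two of them, $f$ and $f'$, with supports $S$ and $S'$. Put $I=S\cap S'$ and $N=2^{k-|I|}\ge2$. For $a\in\{0,1\}^I$, let $p_a,q_a\in\{0,\dots,N\}$ count the ones in the two truth tables restricted to $x_I=a$. Then
$$2>2^k\Pr[f\ne f']=\sum_a c_a,\qquad c_a=p_a+q_a-2p_aq_a/N .$$
Now $c_a$ is a convex combination of $p_a$ and $N-p_a$, and also of $q_a$ and $N-q_a$. Some $p_a$ is odd, some $q_{a'}$ is odd, and at most one summand is at least 1. So $a=a'$ and $p_a,q_a\in\{1,N-1\}$. At every other assignment, both restrictions equal the same constant. Moreover $p_a=q_a$, since otherwise $N\ge4$ and $c_a=N-2+2/N>2$. Hence there is a function $h_0$ of $x_I$ such that $f\oplus h_0$ and $f'\oplus h_0$ are terms on $S$ and $S'$, both extending $a$.

*Candidates for $h$.* Call a variable *weak* for $f$ if there is exactly one sensitive edge in its direction, and call that edge weak too. The variables in $S\setminus S'$ are weak, so weak edges exist. Every square of the cube has an even number of sensitive edges. Thus any two weak edges lie in a common square and meet. The cube has no triangles, so all weak edges share a vertex.

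Let $C(f)$ consist of the functions $f\oplus T$, where $T$ is a vertex on all weak edges. If $f$ has one weak variable, $C(f)$ has two elements whose sum is a term on $k-1$ variables. Otherwise $C(f)$ has one element. That element ignores all weak variables, so its degree is at most $k-2$.

*The candidate sets intersect.* If $N\ge4$, then $h_0\in C(f)\cap C(f')$. If $N=2$, both sets are nonempty subsets of $\{h_0,h_0\oplus A\}$, where $A$ is the term on $I$ given by $a$. Were they disjoint, both would be singletons, and $A$ would have degree at most $k-2$. But its degree is $k-1$.

Pairwise intersecting sets of size at most two either have a common element or include a triangle $\{h_1,h_2\},\{h_2,h_3\},\{h_1,h_3\}$. A triangle would give three terms on $k-1$ variables with sum zero. This is impossible, because each has exactly one monomial of degree $k-1$. Take $h$ to be a common element. □

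For $u:\{0,1\}^n\to[0,1]$, define the *margin* of a set $S$ by
$$\mu_u(S)=\mathbb E[u\,(2x^S-1)].$$
The margin does not decrease on passing to a subset. Since $2x^S-1\le\chi_S$ pointwise, Parseval's identity gives
$$\sum_{S:\ \mu_u(S)>0}\mu_u(S)^2\le\mathbb E u. \tag{2}$$

Take $u=|g-h|$. For a term $T$ on $k$ variables, $\mathbb E|(h\oplus T)-g|=2^{-k}-\mathbb E[u(2T-1)]$. If $T$ and $T'$ contain opposite literals, then $(2T-1)+(2T'-1)\le0$, so they cannot both give explanations. This proves the following.

**Observation 2** *After negating some variables, the members of $\mathcal L_\varepsilon(g)$ of degree $k$ are the functions $h\oplus x^S$, $S\in H$, where $H$ is a family of $k$-sets with $\mu_u(S)\ge\eta$.*

### 4.2 Shifted Oracles

Call a Boolean function $u$ *shifted* if, whenever $u(x)=1$, $p<q$, $x_p=0$ and $x_q=1$, it also accepts the input obtained by exchanging these two bits.

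**Lemma 2** *For any $u:\{0,1\}^n\to[0,1]$ and family $H$ of $k$-sets, there are a shifted Boolean $u'$ and a family $H'$ of $k$-sets with $|H'|=|H|$ and $\sum_{H'}\mu_{u'}\ge\sum_H\mu_u$.*

*Proof* The sum is linear in $u$, so we may take $u$ Boolean and view it as a family of sets. The sum then equals
$$2^{1-n}\,|\{(S,X)\in H\times u:S\subseteq X\}|-|H|\,\mathbb Eu.$$
For $p<q$, compress both families: in each set containing $q$ but not $p$, replace $q$ by $p$, unless the result is already present. Sizes are preserved.

Count containments between orbits of the transposition $(p\ q)$. If either orbit is a singleton, the count is unchanged. Between two orbits of size two, either there are no containments, or the sets containing $p$ are nested, those containing $q$ are nested, and there are no others. Compression cannot lower this count. Repeat until $u$ is shifted. □

We will cut each set into a part of density at least $3/5$ and a part of density below $3/5$. The next two lemmas treat these parts. Let $u_r$ be $u$ with its first $r$ variables set to 1 and the others renumbered from 1. It is shifted if $u$ is. Put
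$$\alpha=\mathbb Eu,\qquad\alpha_r=\mathbb Eu_r,\qquad\delta_r=\mathbb E[u(1-x^{[r]})]=\alpha-2^{-r}\alpha_r .$$

**Lemma 3** *Let $u$ be shifted, and suppose that $2|J\cap S|\ge3|J\setminus S|$ for every final segment $J$ of $[r]$. With $U=\{q-r:q\in S,\ q>r\}$,*
$$\mu_u(S)\le2^{-r}\mu_{u_r}(U)-\delta_r/5 .$$

*Proof* Give two slots to each $q\in S\cap[r]$. Scanning from the right, assign to each $p\in[r]\setminus S$ three unused slots at positions larger than $p$. The hypothesis ensures that they are available.

Let $P=\mathbb E[ux^S(1-x^{[r]})]$. For an input counted by $P$, take its first zero $p$, choose one of the three slots assigned to $p$, and move the zero to the position $q$ of that slot. The new input is accepted by $u$ and is counted by $\delta_r-P$. Its only zero in $S$ is $q$, and the slot determines $p$, so it arises at most twice. Hence $3P\le2(\delta_r-P)$, that is, $P\le2\delta_r/5$. Finally, $\mu_u(S)=2^{-r}\mu_{u_r}(U)+2P-\delta_r$. □

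Put $b_0=0$ and $b_l=\lfloor5l/3\rfloor+1$ for $l\ge1$.

**Lemma 4** *Let $u$ be shifted and let $U=\{q_1<\dots<q_i\}$ satisfy $q_l\ge b_l$ for all $l$. If $\mu_u(U)>0$, then $\mu_u(U)\le2^{-b_i}$ and $\mathbb Eu\le(2i+3)2^{-b_i}$.*

*Proof* For shifted $u$, moving an element of $U$ to a smaller free position does not decrease $\mathbb E[ux^U]$. So we may assume $U=\{b_1,\dots,b_i\}$. Each position of $[b_i]\setminus U$ is then immediately followed by one of $U$.

Let $w_z$ be the measure of the accepted inputs that have $x^U=1$ and exactly $z$ zeros in $[b_i]$. Moving any subset of those zeros one step to the right gives an accepted input, from which the original input and the subset can be recovered. Thus $\sum_z2^zw_z\le\mathbb Eu$, and
$$0<\mu_u(U)=2\sum_zw_z-\mathbb Eu\le w_0-2\sum_{z\ge2}w_z .$$
It follows that $\mu_u(U)\le w_0$ and $\mathbb Eu<2\sum_zw_z\le3w_0+2w_1$. Now use $w_0\le2^{-b_i}$ and $w_1\le i2^{-b_i}$. □

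## 5 The Number of Explanations

Define
$$B(k,j)=\max_{0\le t\le j}\binom{k+t}{t}4^{\,j-t}.$$
The ratio of the term for $t$ to the term for $t-1$ is $(k+t)/(4t)$. So the maximum is attained at $t=\min(j,\lfloor k/3\rfloor)$.

**Lemma 5** *There is an absolute constant $K$ with the following property. Let $j\ge1$ be an integer, let $s=k+j$, and let $H$ be a family of $k$-sets of margin at least $2^{-s}$ for some $u:\{0,1\}^n\to[0,1]$. Then either $|H|\le K\,B(k,j-1)$, or $|H|\le\binom sk$ and every margin in $H$ equals $2^{-s}$.*

*Proof* Assume $H\neq\emptyset$, add dummy variables so that $n\ge s$, and apply Lemma 2. Now $u$ is shifted and the *average* margin over $H$ is at least $2^{-s}$.

*Types.* For a $k$-set $S$ of positive margin, let $r\in\{0,\dots,n\}$ be the largest maximizer of $5|S\cap[r]|-3r$. Let $i=|S\setminus[r]|$, and call $(r,i)$ the *type* of $S$. Maximality gives the hypothesis of Lemma 3. If $r+q_l$ is the $l$-th element of $S$ after $r$, it also gives $5l-3q_l<0$, so $q_l\ge b_l$. Lemma 3, and Lemma 4 applied to $u_r$, yield
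$$\mu_u(S)\le2^{-r-b_i}-\delta_r/5,\qquad\alpha_r\le(2i+3)2^{-b_i}. \tag{3}$$

Since $\mu_{u_r}(U)\le\alpha_r$, Lemma 3 also gives $\delta_r<5\cdot2^{-r}\alpha_r$. Hence $2^r\alpha/6<\alpha_r\le2^r\alpha$. Fix $i$, and let $r^*$ be the largest $r$ for which type $(r,i)$ occurs. Then
$$\sum_{r:\ (r,i)\text{ occurs}}\alpha_r\le2^{r^*+1}\alpha<12\alpha_{r^*}\le12(2i+3)2^{-5i/3}. \tag{4}$$
By Lemma 3, and by (2) applied to $u_r$,
$$\sum_{S\text{ of type }(r,i)}\mu_u(S)^2\le\binom r{k-i}4^{-r}\alpha_r. \tag{5}$$

*Summing over types.* Let $\mathcal A$ be the family of $k$-sets with margin greater than $2^{-s-1}$ and type other than $(s,0)$. By (3), their types satisfy $r+b_i\le s$. Put $c=\lfloor4i/3\rfloor$. We have $c\ge i$, and $c<b_i$ when $i\ge1$. Hence $k\le r+c\le s-1$ for these types.

The integer $i=\lfloor3(c+1)/4\rfloor$ is a mode of the binomial distribution with parameters $c$ and $3/4$. So $\binom ci3^i4^{-c}\ge1/(c+1)$. Together with $\binom r{k-i}\binom ci\le\binom{r+c}k$, this gives
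$$\binom r{k-i}4^{s-r}\le(c+1)3^i\binom{r+c}k4^{s-r-c}\le4(c+1)3^iB(k,j-1).$$
Write $y(S)=2^s\mu_u(S)$. By (4) and (5),
$$Z:=\sum_{S\in\mathcal A}y(S)^2\le48\,B(k,j-1)\sum_{i\ge0}(2i+3)\Big(\frac{4i}3+1\Big)\big(3\cdot2^{-5/3}\big)^i .$$
The series converges because $27<32$. Thus $Z=O(B(k,j-1))$.

*Counting $H$.* Put $\delta=2^s\delta_s$ and split $H$ into three parts.

- $H_0$ consists of the sets of type $(s,0)$. Here $y\le1-\delta/5$ by (3).
- $H_1=H\cap\mathcal A$ has size at most $4Z$. Here $y\le2^s\alpha\le1+\delta$, and $y-1\le y^2/4$.
- $H_2$ is the rest. Here $y\le1/2$.

Since $\sum_H(y-1)\ge0$,
$$\frac\delta5|H_0|+\frac12|H_2|\le\sum_{H_1}(y-1)\le\min\{4Z\delta,\ Z/4\}.$$
If $\delta>0$, then $|H|\le20Z+4Z+Z/2$, which is the first alternative.

If $\delta=0$, every margin is at most $\alpha\le2^{-s}$, so every margin in $H$ equals $2^{-s}$. This forces $u=x^{[s]}$ and $S\subseteq[s]$ for all $S\in H$. Before shifting, the average margin was at most $2^{-s}$ and each margin was at least $2^{-s}$. So the second alternative holds. □

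**Theorem 1** *Let $k\ge1$, $0<\varepsilon\le1$ and $j=\lfloor\log(1/\varepsilon)\rfloor$. Then $\frac3{16}B(k,j)\le L(k,\varepsilon)\le K\,B(k,j)+1$. Consequently, with absolute implied constants,*
$$L(k,\varepsilon)=\begin{cases}\Theta\Big(\dbinom{k+j}j\Big)&\text{if }j\le k/3,\\[3mm]\Theta\Big(\dfrac{(4/3)^k}{\sqrt k\,\varepsilon^2}\Big)&\text{if }j>k/3.\end{cases}$$

*Proof* The margins in Observation 2 are strictly greater than $2^{-(k+j+1)}$. Lemma 5 with $j+1$ in place of $j$ therefore gives $|H|\le K\,B(k,j)$. There is at most one further explanation.

For the lower bound, use (1) with $t=\min(j,\lfloor k/3\rfloor)$. Take $m=1$ if $t=j$, and $m=4^{j-t}/2-1$ otherwise. Then $2^{-t}\pi_m\ge2^{-j}\ge\varepsilon$ and $m\ge4^{j-t}/4$. Also $\binom{k-1+t}t=\frac k{k+t}\binom{k+t}t\ge\frac34\binom{k+t}t$.

Finally, for $t=\lfloor k/3\rfloor$, Stirling's formula gives
$$\binom{k+t}t4^{-t}=(4/3)^k\Pr[\mathrm{Bin}(k+t,1/4)=t]=\Theta\big((4/3)^k/\sqrt k\big).\qquad\square$$

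At both ends of the range, the examples of Sect. 2 are optimal without the loss of a constant factor.

**Theorem 2** *(a) There is an absolute $c>0$ such that $L(k,2^{-j})=\binom{k+j}j+1$ for all integers $1\le j\le ck$.*

*(b) For each fixed $k\ge1$,*
$$\lim_{\varepsilon\to0}\varepsilon^2L(k,\varepsilon)=\frac2\pi\max_{t\ge0}\binom{k-1+t}t4^{-t}.$$

*Proof* (a) Take $c=\min(1/3,1/K)$. Then $K\,B(k,j-1)=\frac{Kj}{k+j}\binom{k+j}j\le\binom{k+j}j$. Both alternatives of Lemma 5 give $|H|\le\binom{k+j}j$. The first example of Sect. 2 matches the resulting bound.

(b) The lower bound is (1) with the largest admissible $m$, which satisfies $m\sim(2/\pi)4^{-t}\varepsilon^{-2}$.

For the upper bound, let $\lambda=\limsup_{\varepsilon\to0}\eta^2L(k,\varepsilon)$, which is positive and finite by Theorem 1. Take a sequence of instances of Observation 2 with $\eta\to0$ and $|H|\eta^2\to\lambda$. By (2), eventually $\alpha=\mathbb Eu\ge\lambda/2$.

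Let $D$ be the union of the sets $S$ with $|S|\le2$ and $\hat u(S)>\alpha/3$. Parseval's identity gives $|D|\le18/\alpha$. For distinct $v,w\notin D$,
$$\mu_u(\{v,w\})=\tfrac12\big(\hat u(\{v\})+\hat u(\{w\})+\hat u(\{v,w\})-\alpha\big)\le0 .$$
So each member of $H$ has at most one element outside $D$. Only boundedly many members lie inside $D$.

For a $(k-1)$-set $A\subseteq D$, let $Y_A=\{v\notin D:A\cup\{v\}\in H\}$, $m_A=|Y_A|$ and $Z_A=\sum_{v\in Y_A}\chi_v$. Rename variables and pass to a subsequence so that $D$ is fixed, each $m_A$ is bounded or tends to infinity, and $\mathbb E[u(1-x_v)]$ converges for each $v\in D$. Let $R$ be the set of $v\in D$ for which this limit is zero. Summing margins over $Y_A$ gives
$$m_A\big(\eta+\mathbb E[u(1-x^A)]\big)\le\mathbb E[ux^AZ_A]\le\sqrt{m_A}.$$
Hence $m_A$ is bounded unless $A\subseteq R$. If $m_A\to\infty$, the Cauchy–Schwarz inequality and the central limit theorem give
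$$m_A\eta\le2^{-|R|}\,\mathbb E\max(Z_A,0)+\sqrt{m_A\,\mathbb E[u(1-x^R)]}=\Big(\frac{2^{-|R|}}{\sqrt{2\pi}}+o(1)\Big)\sqrt{m_A}.$$
Therefore $\lambda\le\binom{|R|}{k-1}4^{-|R|}/(2\pi)$. Substitute $|R|=k-1+t$ and $\varepsilon^2=4^k\eta^2$. □

## 6 Complexity of Listing the Explanations

In this section, *bounded* means bounded by a function of $k$ and $\varepsilon$ alone. The dependence on $n$ comes from finding the names of the variables that occur in the list. We first design experiments that reveal these names, and then show how to run them.

### 6.1 Probes

A *probe* for $g:\{0,1\}^W\to[0,1]$ consists of a nonempty target set $U\subseteq W$, a distribution $\nu$ on $\{0,1\}^{W\setminus U}$, and a Boolean function $h$ that ignores $U$. Draw $x_{W\setminus U}$ from $\nu$, draw $x_U$ uniformly, and put $Y=|g(x)-h(x)|$. The *signal* of the probe is $\sigma=\min_{v\in U}|\mathbb E[Y\chi_v]|$, and its *cost* is $\mathbb E[Y]/\sigma^2$. Note that $\sigma\le\mathbb EY\le1$, so the cost is at least 1.

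**Lemma 6** *For every $g:\{0,1\}^W\to[0,1]$, there are probes of signal at least $\varepsilon/4$ and total cost $O(k/\varepsilon+1/\varepsilon^2)$ whose targets cover the supports of all members of $\mathcal L_\varepsilon(g)$.*

*Proof* *Single targets.* Let $f\in\mathcal L_\varepsilon(g)$ have support $S$, and use the notation of Observation 1. For each $v\in S$, choose a sensitive edge $\{a,a'\}$ in direction $v$, with $\ell_v:=e(a')\le e(a)$. Put $\Delta_v=1-e(a)-e(a')\ge\varepsilon$. Fix $S\setminus\{v\}$ as on this edge, leave the other variables uniform, and let $h$ be the constant $f(a')$. This probe has signal $\Delta_v/2$ and $\mathbb EY=\Delta_v/2+\ell_v$. Its cost is at most $4/\varepsilon^2$, and at most $6/\varepsilon$ if $\ell_v\le\Delta_v$.

Call $v$ *cheap* if $\ell_v\le\Delta_v$ holds for some member $f$. Suppose that $v,w\in S$ are distinct and $\ell_v\le\ell_w$. The edge chosen for $w$ has an endpoint outside the edge chosen for $v$. Since $\sum_ae(a)\le1$, we get $\Delta_v\ge\ell_w\ge\ell_v$. So each support has at most one variable that is not cheap.

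*Joint targets.* Take $h$, $u$ and $H$ from Observation 2. Let $U\subseteq\bigcup H$ be nonempty, meet each member of $H$ at most once, and be ignored by $h$. We claim that $U$ has a probe of signal at least $\varepsilon/4$, and hence of cost at most $16/\varepsilon^2$.

For $v\in U$, choose $S_v\in H$ containing $v$. Given a probability vector $(w_v)_{v\in U}$, put
$$p=\sum_vw_vx^{S_v\setminus\{v\}},\qquad y=\sum_vw_vx_v,\qquad z=\sum_vw_vx^{S_v}\le\min(p,y).$$
The indicator $\varphi$ of $p>1/2$ ignores $U$, and $\mathbb E\varphi\le2^{2-k}$ by Markov's inequality. Pointwise, $\varphi\cdot(2y-1)\ge2z-1$. Hence $\sum_vw_v\,\mathbb E[u\varphi\chi_v]\ge\eta$.

By the minimax theorem, there is a single $\varphi:\{0,1\}^{W\setminus U}\to[0,1]$ with $\mathbb E\varphi\le2^{2-k}$ and $\mathbb E[u\varphi\chi_v]\ge\eta$ for every $v\in U$. Taking $\nu$ proportional to $\varphi$ proves the claim.

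*The cover.* Use single targets for all variables of one member of degree $k$ and of the member of lower degree, where these exist. This costs $O(k/\varepsilon+1/\varepsilon^2)$. If $H$ is empty we are done. Otherwise, the support of $h$ is now covered.

Take a maximal collection of disjoint pairs, each contained in a member of $H$, and suppose it has $l$ pairs. Each pair has margin at least $\eta$. If $l\ge1$, averaging and Hoeffding's inequality give
$$\eta\le\Pr[\text{more than half of the pairs equal }11]\le e^{-l/8}.$$
Use single targets for the cheap variables in these pairs. This costs $O(\log(1/\eta)/\varepsilon)=O(k/\varepsilon+1/\varepsilon^2)$.

Split the variables of $\bigcup H$ that remain uncovered into the cheap ones and the others. The first class meets each member of $H$ at most once by maximality of the pairs. The second does so because each support has at most one variable that is not cheap. At most two joint probes finish the cover. □

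### 6.2 The Query Bound

We use the coordinate oracles of De, Mossel and Neeman in the following form.

**Lemma 7** ([6, Lemma 3.6]) *Fix $d\ge2$ and $\tau,\gamma>0$. Given queries to a Boolean $g$, one can construct, with probability at least $1-\gamma$, one Boolean function $o_v$ for each $v$ in some set $W\subseteq[n]$, such that:*

- *$W$ contains every $v$ with $\sum_{S\ni v,\ |S|\le d}\hat g(S)^2\ge\tau$;*
- *$o_v$ is within distance $1/8$ of $x_v$ or of its negation.*

*The size of $W$, the number of queries in the construction, and the number of queries needed to evaluate $o_v$ at any point with a prescribed error probability all have upper bounds independent of $n$.*

For any $x$ and uniform $z$, we have $o_v(z)\oplus o_v(z\oplus x)=x_v$ with probability at least $3/4$. Majority voting therefore lets us *read* $x_W$ from any input at bounded cost, without knowing which indices form $W$.

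**Algorithm 1** Listing the explanations

1. Apply Lemma 7 with $d=k+1$ and $\tau=\eta^2$.
2. From uniform samples, compute a table $\tilde g:\{0,1\}^W\to[0,1]$ that is pointwise within $\eta/64$ of $\mathbb E[g\mid x_W]$.
3. Compute the probes of Lemma 6 for $\tilde g$ and $\varepsilon/2$.
4. For each probe $(U,\nu,h)$, of signal $\sigma$ and cost $\rho$, do the following.
   - (a) Find $D\subseteq[n]$ with $D\cap W=U$, by reading random indicator vectors until one fits.
   - (b) By rejection sampling, draw a bounded pool of independent assignments to $[n]\setminus D$, distributed as $\nu$ on $W\setminus U$ and uniformly elsewhere. Record $h$ on each.
   - (c) Run $O(\rho\log n)$ trials. In each, pick a random pool element, fill $D$ uniformly, and obtain $Y=g\oplus h$ with one query.
   - (d) Keep each $v\in D$ for which the empirical mean of $Y\chi_v$ has absolute value at least $\sigma/2$.
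5. Estimate, to within $\eta/4$, the error of every $k$-sparse function of the kept variables. Output those whose estimate is at most $2^{-k}-3\eta/4$.

**Theorem 3** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$, $0<\varepsilon\le1$ and $n\ge n_0(k,\varepsilon)$,*
$$c_1\Big(\frac k\varepsilon+\frac1{\varepsilon^2}\Big)\log n\le Q(n,k,\varepsilon)\le c_2\Big(\frac k\varepsilon+\frac1{\varepsilon^2}\Big)\log n .$$

*Proof* *Upper bound.* Both $|W|$ and the number of probes are bounded. Steps 1, 2, 4(a) and 4(b) can therefore be truncated at a bounded number of queries with arbitrarily small constant failure probability.

By Observation 1, $W$ contains all variables of $\mathcal L_\varepsilon(g)$. So $\mathcal L_\varepsilon(g)\subseteq\mathcal L_{\varepsilon/2}(\tilde g)$, and the targets in Step 3 cover these variables.

Each probe has $\sigma\ge\varepsilon/8$. Replacing $\tilde g$ by $g$ changes $\mathbb EY$ and each $\mathbb E[Y\chi_v]$, $v\in U$, by at most $\eta/64\le\sigma/8$. Passing to a sufficiently large bounded pool changes them by at most another $\sigma/8$, with high probability. Given such a pool, a trial has $|\mathbb E[Y\chi_v]|\ge3\sigma/4$ for $v\in U$, and $\mathrm{Var}(Y\chi_v)\le\mathbb EY\le2\rho\sigma^2$ for all $v\in D$.

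Since $\rho\ge1/\sigma$, Bernstein's inequality and a union bound show that $O(\rho\log n)$ trials estimate all these means to within $\sigma/4$ with probability at least $1-1/n$. Then all of $U$ is kept. By Bessel's inequality, at most $16/\sigma^2$ variables are kept. Hence Step 5 needs only a bounded number of queries, and its output satisfies Definition 2. By Lemma 6, the total is $O((k/\varepsilon+1/\varepsilon^2)\log n)$ plus a bounded term.

*The lower bound $\varepsilon^{-2}\log n$.* Use (1) with $t=0$ and odd $m=\Theta(\varepsilon^{-2})$ satisfying $\pi_m\ge\varepsilon$. Place the sensors on a uniformly random $m$-subset of the last $n-k+1$ variables. Every sensor occurs in $\mathcal L_\varepsilon(g)$. By Observation 1, no variable ignored by $g$ occurs in $\mathcal L_{\varepsilon/2}(g)$. So a correct output determines the subset. With its coins fixed, an algorithm making $Q$ queries has at most $2^Q$ outputs. Hence $2^Q\ge\frac23\binom{n-k+1}m$.

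*The lower bound $(k/\varepsilon)\log n$.* Put $p=\min(1,2\varepsilon)$. Choose a uniform $k$-set $S$ and independent bits $\xi(x)$ of mean $p$, one for each input, and let $g=x^S\xi$. With probability $1-o(1)$ as $n\to\infty$, we have $x^S\in\mathcal L_\varepsilon(g)$.

Call a query *informative* if it is new and $\xi=1$ there. The value of $\xi$ at a new query is independent of the past, so the expected number of informative queries is at most $pQ$. With probability at least $1/3-o(1)$, the output is correct, contains $x^S$, and is reached after at most $3pQ$ informative queries.

Fix the coins and $\xi$. The run is then determined by the answers to its informative queries, so there are at most $2^{3pQ}$ such outputs. A correct output has at most $L(k,\varepsilon/2)$ members. Therefore
$$\Big(\frac13-o(1)\Big)\binom nk\le2^{6\varepsilon Q}\,L(k,\varepsilon/2).$$
The last factor is bounded by Theorem 1, which completes the proof. □

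## 7 Related Work

The explanation model and the question of multiple explanations are due to Jha et al. [12]. Bshouty and Costa [5] study exact learning of juntas from membership queries. Gopalan, Kalai and Klivans [9] find one nearly best junta for an arbitrary oracle. In machine learning, the set of all nearly optimal models is called a Rashomon set, following Breiman [4].

The closest work is on list decoding. A $k$-sparse function is a Reed–Muller codeword of order $k$. Gopalan, Klivans and Zuckerman [10] show that these codes have list size $\eta^{-O(k)}$ at radius $2^{-k}-\eta$. The finiteness of $L(k,\varepsilon)$, and so the location of the threshold $2^{-k}$, follows from their theorem. Their proof uses the Kasami–Tokura classification of low-weight codewords [13], and the analysis of pairs in Lemma 1 is an elementary analogue of that classification. Later work treats larger radii [14], other prime fields [3] and Abelian groups [2].

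Even an optimal bound for Reed–Muller codes would not give Theorem 1. An affine subspace of codimension $k+j$ lies in at least $2^{kj}$ affine subspaces of codimension $k$. So Reed–Muller lists reach size $\varepsilon^{-k}$ at $\varepsilon=2^{-j}$, whereas the exponent for sparse formulae is 2 for every $k$. Alon and Weinstein [1] study local correction of juntas in the unique-decoding range, and Haviv and Regev [11] bound list sizes for Fourier-sparse functions. We know of no earlier tight list-size bound for juntas of general size $k$, or tight query bound for listing them.

Several of our tools are classical. Compression, and the analysis of shifted families through lattice paths, come from extremal set theory [7,8]. The case $k=1$ of Theorem 2(b) is the familiar optimality of majority, with its constant $2/\pi$ [15]. Access to influential variables without their names is due to De, Mossel and Neeman [6].

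## 8 Conclusion and Future Work

Under the uniform distribution, we determined up to a constant factor how many $k$-sparse explanations a decision can have at every confidence above $1-2^{-k}$. For deterministic oracles and large vocabularies, the logarithmic query bound of [12] extends to listing all of them, in the sense of Definition 2. The optimal coefficient of $\log n$ has order $k/\varepsilon+1/\varepsilon^2$.

Two questions remain. The constant $c$ in Theorem 2(a) is very small, and the full range in which the plain conjunction is exactly extremal is unknown. Also, the part of the cost of Algorithm 1 that is independent of $n$ is large, and we have not optimized it. The query complexity for vocabularies of moderate size is open.
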